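# Testing Losslessness of Probabilistic Decompositions: The Chase Without Acyclicity

Claude

*Autonomous unpublished manuscript*

## Abstract

The chase is known to decide implication between acyclic factorizations of a probability distribution. This paper removes acyclicity from both the constraints and the conclusion. For any set of factorization constraints and any hypergraph, the chase succeeds exactly when the decomposition into marginals is *lossless*: the support is the join of the marginal supports, and the marginals determine the probabilities. No positivity is assumed. Under acyclic constraints, the chase also produces an exact reconstruction formula and an error bound independent of the domain sizes. An example shows that reconstruction can succeed even though the distribution does not factorize over the hypergraph.

## 1 INTRODUCTION

A joint probability distribution is often stored, or observed, only through some of its marginals. Whether information is lost in this way depends on the dependencies that the distribution is known to satisfy. For ordinary relations, the corresponding question is answered by the *chase* [16].

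Wong [21, Theorem 2] carried the chase over to *generalized acyclic join dependencies* (GAJDs), which are factorizations over hypertrees. His theorem says that a set of GAJDs implies another GAJD if and only if the chase generates the distinguished row. The agreement between relational and probabilistic implication for saturated independencies is also established in [9, 22]. It has since been extended to nonsaturated conclusions [10], to functional dependencies and approximate implication [13, 14], and to relations over semirings [1, 11]. These extensions concern independencies, functional dependencies, and decompositions into two parts. They do not say what a successful chase means for a distribution when the target hypergraph is cyclic.

Cyclic factorizations are familiar as hierarchical log-linear models, whose implications were studied in [17]. A member of such a model is determined by its marginals on the hyperedges of that same model [4, 6]. Here the distribution satisfies several factorizations at once, and the marginals are taken on an unrelated hypergraph.

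We prove the following.

1. For arbitrary factorization constraints and an arbitrary target, the chase succeeds if and only if the decomposition is lossless (Theorem 1). Wong's theorem is the case in which all the hypergraphs are hypertrees. Functional dependencies may be added (Corollary 1).
2. For GAJD constraints and an arbitrary target, the chase succeeds if and only if one fixed expression in marginalization, product and inverse recovers every admissible distribution. The squared Hellinger distance between two such distributions is then bounded by a constant times the sum of those between their marginals (Theorem 2).

For a cyclic target, losslessness cannot be replaced by factorization (Example 2), nor by uniqueness alone (Example 3).

The necessity of a successful chase follows from the classical argument. The new part is its sufficiency. We attach to every row of the chase a locally averaged copy of the unknown distribution, and we show that each rule computes the copy for its output from the copies for its inputs. Several ingredients are borrowed: the dependency basis [2], two-tuple relations [19], the uniqueness argument for log-linear models [4, 6], and the operator of composition [12]. The error bound is modeled on the subadditivity theorem of Daskalakis and Pan [7], which treats the local marginals of a common Bayesian network.

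Section 2 fixes the data model and defines losslessness. Section 3 develops the weighted chase. Section 4 derives the two theorems and gives the examples that delimit them, and Section 5 concludes.

## 2 RELATIONS AND DEPENDENCIES

### 2.1 THE EXTENDED RELATIONAL MODEL

Let $U$ be a finite set of attributes. Domains are finite but otherwise arbitrary, and statements about all relations refer to all choices of domains. A *relation* $\Phi$ over $X\subseteq U$ is a nonnegative function on $X$-tuples that is not identically zero. Its *support* $\operatorname{supp}\Phi$ is the set of tuples on which it is positive. Probabilistic terms refer to $\Phi$ divided by its total mass. The indicator of a set $S$ of tuples is written $1_S$.

We use the three operators of [21]:

- the *marginal* $\Phi^{\downarrow Y}$, which sums out the attributes outside $Y$;
- the *product join* $\Phi\times\Psi$, which is the pointwise product on the union of the two attribute sets;
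- the *inverse* $\Phi^{-1}$, which equals $1/\Phi$ on the support and $0$ elsewhere.

On supports, these act as projection, natural join and the identity, respectively.

### 2.2 GENERALIZED JOIN DEPENDENCY (GJD)

A *scheme* is a list $\mathbf Q=(Q_1,\dots,Q_q)$ of sets, called *edges*, whose union is $U$. A set of tuples satisfies the *join dependency* $\bowtie\mathbf Q$ if it equals the join of its projections on the edges. A relation $\Phi$ over $U$ satisfies the *generalized join dependency* $\otimes\mathbf Q$ if
$$\Phi(t)=\psi_1(t[Q_1])\cdots\psi_q(t[Q_q])$$
for some nonnegative functions $\psi_j$. In that case $\operatorname{supp}\Phi$ satisfies $\bowtie\mathbf Q$. Conversely, if a nonempty set $S$ satisfies $\bowtie\mathbf Q$, then $1_S$ satisfies $\otimes\mathbf Q$.

A scheme is a *hypertree* if it can be ordered so that, for each $k\ge2$, the set $X_k=Q_k\cap(Q_1\cup\dots\cup Q_{k-1})$ lies in some $Q_{j(k)}$ with $j(k)<k$. For a hypertree, $\otimes\mathbf Q$ is equivalent to
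$$\Phi=\prod_{k=1}^q\Phi^{\downarrow Q_k}\times\prod_{k=2}^q(\Phi^{\downarrow X_k})^{-1} \tag{1}$$
(see [15]). This is the GAJD of [21].

The links $\{k,j(k)\}$ form a tree. Deleting one link divides the edges into two groups, whose unions $V_k\supseteq Q_k$ and $V_k'\supseteq Q_1\cup\dots\cup Q_{k-1}$ intersect in $X_k$. We call the schemes $(V_k,V_k')$ the *cuts* of $\mathbf Q$. A set of tuples satisfies $\bowtie\mathbf Q$ if and only if it satisfies the join dependencies of all the cuts [3].

In the examples, attributes are digits, and $\langle I_1|\cdots|I_q\rangle$ denotes the scheme with edges $U-I_1,\dots,U-I_q$. Thus $\otimes\langle1|34\rangle$ says that attribute 1 is independent of attributes 3 and 4 given the others.

### 2.3 LOSSLESS DECOMPOSITIONS

Let $\mathbf C$ be a finite set of GJDs, which we identify with their schemes. Let $SAT(\mathbf C)$ be the class of relations over $U$ satisfying all of them. We write $\mathbf C\models\otimes\mathbf R$ if every member of $SAT(\mathbf C)$ satisfies $\otimes\mathbf R$.

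Equation 1 says that the tuples of $\Phi$ are obtained by a join, and that their weights can be computed from the marginals. Both assertions make sense for any scheme. We call $\mathbf R=(R_1,\dots,R_N)$ *lossless* for $\mathbf C$ if every $\Phi\in SAT(\mathbf C)$ has the following properties:

- **(L1)** $\operatorname{supp}\Phi$ is the join of the supports of $\Phi^{\downarrow R_1},\dots,\Phi^{\downarrow R_N}$.
- **(L2)** No other member of $SAT(\mathbf C)$ has the same marginals on $R_1,\dots,R_N$.

An *expression* is a formula built from these $N$ marginals by the three operators of Section 2.1. It *reconstructs* $SAT(\mathbf C)$ if its value is $\Phi$ for every $\Phi\in SAT(\mathbf C)$.

## 3 TABLEAUX, BOXES, AND THE WEIGHTED CHASE

### 3.1 THE CHASE

The tableau $T_{\mathbf R}$ has rows $w_1,\dots,w_N$. In column $A$, row $w_i$ holds the distinguished variable $a_A$ if $A\in R_i$, and the nondistinguished variable $b_{iA}$ otherwise. The row consisting of all the distinguished variables is $w_d$.

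The *J-rule* for $\mathbf Q\in\mathbf C$ produces a row $w$ from rows $u_1,\dots,u_q$ when $w[Q_j]=u_j[Q_j]$ for every $j$. The closure of $T_{\mathbf R}$ under these rules is $T^*=chase_{\mathbf C}(T_{\mathbf R})$. It has at most $N^{|U|}$ rows, and it satisfies the join dependencies of $\mathbf C$. By [16], $w_d\in T^*$ if and only if every finite set of tuples satisfying these join dependencies satisfies $\bowtie\mathbf R$.

One might try to carry along, with each row, the marginal on its distinguished columns. The next example shows why more is needed.

*Example 1.* Let $U=1234$ and $\mathbf C=\{\langle1|34\rangle,\langle1|24\rangle,\langle2|3\rangle\}$, and let $\mathbf R$ have the edges $23,24,34,12$. Figure 1 shows a derivation of $w_d$.

| row | 1 | 2 | 3 | 4 | produced from |
|---|---|---|---|---|---|
| $w_1$ | $b_{11}$ | $a_2$ | $a_3$ | $b_{14}$ | |
| $w_2$ | $b_{21}$ | $a_2$ | $b_{23}$ | $a_4$ | |
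| $w_3$ | $b_{31}$ | $b_{32}$ | $a_3$ | $a_4$ | |
| $w_4$ | $a_1$ | $a_2$ | $b_{43}$ | $b_{44}$ | |
| $u$ | $b_{11}$ | $a_2$ | $b_{23}$ | $a_4$ | $w_2,w_1$ by the first rule |
| $v$ | $b_{11}$ | $b_{32}$ | $a_3$ | $a_4$ | $w_3,w_1$ by the second rule |
| $w$ | $b_{11}$ | $a_2$ | $a_3$ | $a_4$ | $v,u$ by the third rule |
| $w_d$ | $a_1$ | $a_2$ | $a_3$ | $a_4$ | $w,w_4$ by the first rule |

Figure 1: A chase that joins two rows on a nondistinguished variable.

Let attribute 4 be constant. In one distribution, let 1, 2 and 3 be the same fair bit. In another, let 1 be constant and let 2 and 3 be independent fair bits. Both satisfy $\mathbf C$. They have the same marginals on the distinguished columns of $u$ and of $v$, but different marginals on those of $w$. $\square$

### 3.2 BLOCKS

Two nonempty sets of attributes are *separated* if some $\mathbf Q\in\mathbf C$ has no edge meeting both. Such sets are disjoint. If $B$ and $B'$ are separated, then grouping factors writes every $\Phi\in SAT(\mathbf C)$ as
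$$\Phi(t)=F(t[U-B'])\,F'(t[U-B]). \tag{2}$$

A nonempty set is *connected* if it is not the union of two separated sets. A connected subset of the union of two separated sets lies in one of them. Hence two overlapping connected sets have a connected union, and the maximal connected subsets of a set $D$ partition $D$. We call them the *blocks* of $D$. Two distinct blocks of $D$ are separated: their union splits into two separated parts, and each block lies in one part.

Let $\Phi\in SAT(\mathbf C)$ and $X\subsetneq U$. Starting from $\{U-X\}$, we refine a partition of $U-X$, keeping its parts mutually independent given $X$ and keeping each block inside a part. Suppose that a part $D$ is the union of separated sets $D'$ and $D''$. By Equation 2, the conditional law of $D$ given $U-D$ is the product of a law on $D'$ and a law on $D''$. By the independence of the parts, this is also the conditional law of $D$ given $X$. We may therefore replace $D$ by $D'$ and $D''$. When the process stops, all parts are connected, so they are the blocks. This proves the following form of the dependency basis property.

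**Lemma 1.** *For $\Phi\in SAT(\mathbf C)$, the blocks of $U-X$ are mutually independent given $X$.*

We next show that the chase never breaks a block. Let $B$ be a block of $U-R_i$. We claim that every row of $T^*$ holds $b_{iA}$ either for all $A\in B$ or for none. This is clear for the initial rows. Suppose that $w$ is produced from $u_1,\dots,u_q$ by $\mathbf Q$, and put $B'=\{A\in B: w[A]=b_{iA}\}$. If $Q_j$ meets $B'$, then by induction $u_j$ holds $b_{iA}$ throughout $B$, so $Q_j\cap B\subseteq B'$. Thus no edge meets both $B'$ and $B-B'$. As $B$ is connected, one of these sets is empty.

Let $\mathcal B(w)$ be the family of sets $B$ such that, for some $i$, $B$ is a block of $U-R_i$ and $w$ holds $b_{iA}$ for all $A\in B$. This family partitions the nondistinguished columns of $w$. Whether $B\in\mathcal B(w)$ can be read from any one column of $B$. Consequently $\mathcal B(w)$ and $\mathcal B(u_j)$ have the same members meeting $Q_j$.

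Finally, take two members of $\mathcal B(w)$. If some $Q_j$ meets both, they belong to $\mathcal B(u_j)$. Otherwise $\mathbf Q$ separates them. Since the blocks of an initial row are pairwise separated, induction gives the next lemma.

**Lemma 2.** *For every row $w$ of $T^*$, the members of $\mathcal B(w)$ are pairwise separated. If $w$ is produced from $u_1,\dots,u_q$ by $\mathbf Q$, then $\mathcal B(w)$ and $\mathcal B(u_j)$ have the same members meeting $Q_j$.*

### 3.3 ROWS AS RELATIONS

Fix $\Phi\in SAT(\mathbf C)$ with support $S$. For $s\in S$, let $\kappa_B^s$ be the conditional law of the attributes $B$ given $s[U-B]$, and let $\Omega_B^s$ be its support. The set $\Omega_B^s$ depends on $\Phi$ only through $S$.

Let $\mathcal B$ be a family of pairwise separated sets. The *$\mathcal B$-box* of $s$ consists of the tuples $t$ that agree with $s$ outside $\bigcup\mathcal B$ and have $t[B]\in\Omega_B^s$ for every $B\in\mathcal B$.

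Suppose that $s,s'\in S$ differ only inside one member $B'$ of $\mathcal B$. Then $\kappa_B^s=\kappa_B^{s'}$ for all $B\in\mathcal B$. This holds by definition for $B=B'$, and by Equation 2 otherwise.

Now pass from $s$ to a tuple $t$ of its box by changing one member of $\mathcal B$ at a time. The change at $B$ multiplies the value of $\Phi$ by $\kappa_B^s(t[B])/\kappa_B^s(s[B])>0$, and it leaves all these conditional laws unchanged. So $t$ lies in $S$ and has the same box as $s$. On this box, $\Phi(t)$ is proportional to $\prod_B\kappa_B^s(t[B])$. Writing
$$\lambda_{\mathcal B}(s)=\prod_{B\in\mathcal B}\frac1{|\Omega_B^s|\;\kappa_B^s(s[B])},$$
we have obtained the following.

**Lemma 3.** *The $\mathcal B$-boxes partition $S$ and are determined by $S$. For $B\in\mathcal B$, the law $\kappa_B^s$ is constant on each box. The average of $\Phi$ over the box of $s$ is $\Phi(s)\lambda_{\mathcal B}(s)$.*

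We call the $\mathcal B(w)$-boxes simply *$w$-boxes*. To each row $w$ of $T^*$ we attach the relation
$$\Phi_w=\Phi\,\lambda_{\mathcal B(w)},$$
taken to be zero outside $S$. It spreads the mass of each $w$-box evenly over that box.

By Lemma 1, the tuples of $S$ with a given $R_i$-value form a Cartesian product over the blocks of $U-R_i$. They therefore form a single $w_i$-box. Also, $\mathcal B(w_d)$ is empty. Hence
$$\Phi_{w_i}=1_S\times\Phi^{\downarrow R_i}\times(1_S^{\downarrow R_i})^{-1},\qquad \Phi_{w_d}=\Phi. \tag{3}$$

### 3.4 THE EFFECT OF A J-RULE

Let $w$ be produced from $u_1,\dots,u_q$ by $\mathbf Q$. Let $P_j$ be the finest partition of $S$ whose classes are unions of $w$-boxes and also unions of $u_j$-boxes. It is determined by $S$. A function is constant on the classes of $P_j$ exactly when it is constant on the boxes of both kinds.

We show that $\Phi_w$ is the only positive function $G$ on $S$ with the following two properties:

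- **(a)** For every $j$, $G$ and $\Phi_{u_j}$ give the same mass to each class of $P_j$.
- **(b)** $\log G=h_1+\dots+h_q$, where $h_j$ is constant on the classes of $P_j$.

Property (a) holds for $\Phi_w$, because both $\Phi_w$ and $\Phi_{u_j}$ give a class the same mass as $\Phi$ does.

For (b), fix a linear order on the $B$-values for each $B\in\mathcal B(w)$. Given $s\in S$, obtain $s^*$ by replacing each $s[B]$ with the least element of $\Omega_B^s$. The tuple $s^*$ lies in the $w$-box of $s$ and depends only on that box. With $\psi_j$ the factors of $\Phi$ over $\mathbf Q$, we get
$$\Phi_w(s)=\Phi_w(s^*)=\prod_{j=1}^q\psi_j(s^*[Q_j])\prod_{B\in\mathcal B(w)}\frac1{|\Omega_B^s|\;\kappa_B^s(\min\Omega_B^s)}. \tag{4}$$
Every factor on the right is positive and constant on $w$-boxes. It remains to see that each is constant on $u_j$-boxes for some $j$.

A set $B\in\mathcal B(w)$ meets some $Q_j$. For every such $j$, it belongs to $\mathcal B(u_j)$ by Lemma 2, so $\kappa_B^s$ is constant on $u_j$-boxes by Lemma 3. This handles the factor indexed by $B$.

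For the factor $\psi_j$, consider $A\in Q_j$. If $A$ lies in some $B\in\mathcal B(w)$, then $s^*[A]$ is a function of $\kappa_B^s$ and is constant on $u_j$-boxes. Otherwise $A$ lies in no member of $\mathcal B(u_j)$, by Lemma 2, and $s^*[A]=s[A]$ is again constant on $u_j$-boxes. This proves (b).

If $G$ and $G'$ both satisfy (a) and (b), then
$$\sum_{s\in S}(G-G')(\log G-\log G')=\sum_j\sum_{s\in S}(G-G')(h_j-h'_j)=0.$$
Each term on the left is nonnegative and vanishes only where $G=G'$. We have proved:

**Lemma 4.** *If $w$ is produced from $u_1,\dots,u_q$, then $\Phi_w$ is determined by $S$ and $\Phi_{u_1},\dots,\Phi_{u_q}$, as the unique solution of (a) and (b).*

### 3.5 BINARY J-RULES

When $\mathbf Q=(Q_1,Q_2)$, the solution has a closed form. Let $w[Q_1]=u[Q_1]$ and $w[Q_2]=v[Q_2]$. By Lemma 2, the members meeting both edges form the same subfamily $\mathcal M$ of $\mathcal B(u)$, $\mathcal B(v)$ and $\mathcal B(w)$. Let $\mathcal Y_u$ and $\mathcal Z_u$ consist of the members of $\mathcal B(u)$ that miss $Q_2$ and $Q_1$, respectively. Define $\mathcal Y_v$ and $\mathcal Z_v$ in the same way. Then
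$$\Phi_u=\Phi\lambda_{\mathcal M}\lambda_{\mathcal Y_u}\lambda_{\mathcal Z_u},\qquad
\Phi_v=\Phi\lambda_{\mathcal M}\lambda_{\mathcal Y_v}\lambda_{\mathcal Z_v},\qquad
\Phi_w=\Phi\lambda_{\mathcal M}\lambda_{\mathcal Y_u}\lambda_{\mathcal Z_v}. \tag{5}$$
Since $\Phi=\psi_1\psi_2$, the functions $\lambda_{\mathcal Y_u}$ and $\lambda_{\mathcal Y_v}$ depend only on $s[Q_1]$. Likewise, $\lambda_{\mathcal Z_u}$ and $\lambda_{\mathcal Z_v}$ depend only on $s[Q_2]$.

On a $\mathcal Z_u$-box, both $s[Q_1]$ and $\lambda_{\mathcal M}$ are constant, and $\Phi\lambda_{\mathcal Z_u}$ has the same mass as $\Phi$. It follows that
$$\Phi_u^{\downarrow Q_1}=\lambda_{\mathcal Y_u}\,(\Phi\lambda_{\mathcal M})^{\downarrow Q_1},$$
and the same holds for $v$. The quotient of these two marginals is $\lambda_{\mathcal Y_u}/\lambda_{\mathcal Y_v}$. Substituting in Equation 5 gives the next lemma, in which the right side is Jiroušek's composition [12] of $\Phi_u^{\downarrow Q_1}$ with $\Phi_v$.

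**Lemma 5.** *If $w$ is produced from $u,v$ by $(Q_1,Q_2)$, then*
$$\Phi_w=\Phi_u^{\downarrow Q_1}\times\Phi_v\times(\Phi_v^{\downarrow Q_1})^{-1}. \tag{6}$$

We also need to follow errors through this step. Put
$$H(F,G)=\sum_t\big(\sqrt{F(t)}-\sqrt{G(t)}\big)^2,$$
which is the squared Hellinger distance up to normalization. Let $\Psi\in SAT(\mathbf C)$ have the same support $S$ as $\Phi$.

Write tuples as $(x,y,z)$, with parts on $Q_1\cap Q_2$, $Q_1-Q_2$ and $Q_2-Q_1$. Link two tuples of $S$ if they differ only inside one member of $\mathcal Y_u\cup\mathcal Y_v\cup\mathcal Z_u\cup\mathcal Z_v$. For fixed $x$, the pairs $(y,z)$ occurring in $S$ form a product set, and a link changes only $y$ or only $z$. Each component of this graph therefore has the form $\{x\}\times Y^\circ\times Z^\circ$.

The sets defining the links are separated from all members of $\mathcal M$, so $\lambda_{\mathcal M}$ is constant on a component. There we can write $\Phi\lambda_{\mathcal M}=\mu\,\alpha(y)\beta(z)$, where $\mu>0$ and $\alpha,\beta$ are probability vectors. The component is a union of $\mathcal Y_u$-boxes, so $\alpha_u=\alpha\lambda_{\mathcal Y_u}$ is a probability vector by Lemma 3. So are the analogous $\alpha_v,\beta_u,\beta_v$. Equation 5 becomes
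$$\Phi_u=\mu\alpha_u\beta_u,\qquad\Phi_v=\mu\alpha_v\beta_v,\qquad\Phi_w=\mu\alpha_u\beta_v.$$

Mark the corresponding quantities for $\Psi$ with primes. For $r\in\{u,v\}$, the numbers $\sigma_r=\sum_y\sqrt{\alpha_r\alpha_r'}$ and $\tau_r=\sum_z\sqrt{\beta_r\beta_r'}$ lie in $[0,1]$. The component contributes
$$(\sqrt\mu-\sqrt{\mu'})^2+2\sqrt{\mu\mu'}\,(1-\sigma_u\tau_v)$$
to $H(\Phi_w,\Psi_w)$. Its contributions for $u$ and $v$ have $\sigma_u\tau_u$ and $\sigma_v\tau_v$ in place of $\sigma_u\tau_v$. Moreover,
$$1-\sigma_u\tau_v\le(1-\sigma_u)+(1-\tau_v)\le(1-\sigma_u\tau_u)+(1-\sigma_v\tau_v).$$
Summing over the components yields the last lemma.

**Lemma 6.** *If $\Phi,\Psi\in SAT(\mathbf C)$ have the same support and $w$ is produced from $u,v$ by a binary rule, then*
$$H(\Phi_w,\Psi_w)\le H(\Phi_u,\Psi_u)+H(\Phi_v,\Psi_v).$$

## 4 TESTING LOSSLESSNESS OF DECOMPOSITIONS

### 4.1 ARBITRARY CONSTRAINTS

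Assume that $w_d\in T^*$, and let $\Phi\in SAT(\mathbf C)$. Its support $S$ satisfies the join dependencies of $\mathbf C$, and hence $\bowtie\mathbf R$. This is (L1), which can be written as
$$1_S=\prod_{i=1}^N\Phi^{\downarrow R_i}\times(\Phi^{\downarrow R_i})^{-1}. \tag{7}$$

Let $\Psi\in SAT(\mathbf C)$ have the same marginals. By Equation 7 it has the same support, and by Equation 3 we have $\Phi_{w_i}=\Psi_{w_i}$ for all $i$. Lemma 4 propagates this equality to every row of $T^*$. At $w_d$ it reads $\Phi=\Psi$, which is (L2).

Suppose in addition that $\mathbf R$ is a hypertree. Let $(V_k,V_k')$ be a cut of $\mathbf R$, and let $B$ be a block of $U-X_k$. Take two tuples $s,t$ that differ exactly on $B$.

For $\mathbf Q\in\mathbf C$, a tuple in the join of the projections of $\{s,t\}$ agrees with $s$ or with $t$ on each edge. Since $B$ is connected, it equals $s$ or $t$. Thus $\{s,t\}$ satisfies the join dependencies of $\mathbf C$, and so it satisfies $\bowtie\mathbf R$. The tuple that agrees with $s$ on $V_k$ and with $t$ on $V_k'$ must then be $s$ or $t$. This means that $B$ lies on one side of the cut.

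By Lemma 1, $V_k$ and $V_k'$ are independent given $X_k$. In particular, $R_k$ is independent of $R_1\cup\dots\cup R_{k-1}$ given $X_k$. The chain rule now gives Equation 1 for $\mathbf R$, so $\mathbf C\models\otimes\mathbf R$.

Assume instead that $w_d\notin T^*$, and regard the variables of $T^*$ as values. The uniform distribution on $T^*$ belongs to $SAT(\mathbf C)$. Its support omits $w_d$, although $w_d[R_i]=w_i[R_i]$ for all $i$. Hence it violates both (L1) and $\otimes\mathbf R$. We have established our main result.

**Theorem 1.** *Let $\mathbf C$ be any finite set of GJDs and let $\mathbf R$ be any scheme. Then $\mathbf R$ is lossless for $\mathbf C$ if and only if $w_d\in chase_{\mathbf C}(T_{\mathbf R})$. If $\mathbf R$ is a hypertree, these conditions are also equivalent to $\mathbf C\models\otimes\mathbf R$.*

### 4.2 ACYCLIC CONSTRAINTS

Now let $\mathbf C$ consist of GAJDs, with $\mathbf R$ still arbitrary, and assume that $w_d\in T^*$. Let $\mathbf C'$ be the set of all cuts of members of $\mathbf C$. Grouping factors shows that $SAT(\mathbf C)\subseteq SAT(\mathbf C')$. The chase under $\mathbf C'$ satisfies the join dependencies of $\mathbf C$, so it contains $w_d$.

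Fix a derivation of $w_d$ by these binary rules, and apply Section 3 with $\mathbf C'$ in place of $\mathbf C$. Equations 7 and 3 give expressions for the relations of the initial rows. Equation 6 gives an expression for each later row. The expression for $w_d$ reconstructs $SAT(\mathbf C)$.

Conversely, suppose that some expression reconstructs $SAT(\mathbf C)$. Enlarging the supports of its inputs cannot shrink the support of its value. The point mass at $w_d$ and the uniform distribution on $T^*$ both belong to $SAT(\mathbf C)$, and the marginal supports of the former are contained in those of the latter. Therefore $w_d\in T^*$.

For the error bound, unfold the binary derivation into a tree, and let $L$ be its number of leaves. Let $\Phi,\Psi\in SAT(\mathbf C)$, now with possibly different supports, and put
$$\eta=\sum_iH(\Phi^{\downarrow R_i},\Psi^{\downarrow R_i}).$$
Let $S$ be the intersection of the supports, and let $\rho$ be the mass of $\Phi+\Psi$ outside $S$. With $\Phi'=\Phi1_S$ and $\Psi'=\Psi1_S$, we have
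$$H(\Phi,\Psi)=\rho+H(\Phi',\Psi').$$

By (L1), a tuple outside $\operatorname{supp}\Psi$ has an $R_i$-value at which $\Psi^{\downarrow R_i}$ vanishes. The whole $\Phi$-mass of that value appears as a term of $\eta$. The same holds with $\Phi$ and $\Psi$ exchanged, and these terms are distinct. Hence $\rho\le\eta$.

If $S$ is empty, nothing remains to be bounded. Otherwise $\Phi'$ and $\Psi'$ belong to $SAT(\mathbf C)$, since the indicators of both supports do, and they have the common support $S$. For $0\le p'\le p$ and $0\le q'\le q$,
$$\begin{aligned}
(\sqrt{p'}-\sqrt{q'})^2&\le2(\sqrt p-\sqrt q)^2+2\big((\sqrt p-\sqrt{p'})-(\sqrt q-\sqrt{q'})\big)^2\\
&\le2(\sqrt p-\sqrt q)^2+2(p-p')+2(q-q').
\end{aligned}$$
Applied to the marginals, this gives $H(\Phi'^{\downarrow R_i},\Psi'^{\downarrow R_i})\le2\eta+2\rho\le4\eta$. By Equation 3, the left side equals $H(\Phi'_{w_i},\Psi'_{w_i})$. Using Lemma 6 at every internal node of the tree, we obtain $H(\Phi',\Psi')\le4L\eta$. This completes the proof of the second theorem.

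**Theorem 2.** *Let $\mathbf C$ be a finite set of GAJDs and let $\mathbf R$ be any scheme. Some expression in the marginals on $\mathbf R$ reconstructs $SAT(\mathbf C)$ if and only if $w_d\in chase_{\mathbf C}(T_{\mathbf R})$. In that case, Equations 7 and 3, followed by at most $N^{|U|}$ uses of Equation 6, give such an expression. Moreover, all $\Phi,\Psi\in SAT(\mathbf C)$ then satisfy*
$$H(\Phi,\Psi)\le(4L+1)\sum_{i=1}^NH(\Phi^{\downarrow R_i},\Psi^{\downarrow R_i}),$$
*where $L$ depends only on $\mathbf C$ and $\mathbf R$.*

The first assertion does not extend to cyclic constraints. When $\mathbf C=\{\otimes\mathbf R\}$, the chase succeeds in one step, but a member of a nondecomposable model need not be a rational function of its marginals [8].

### 4.3 FUNCTIONAL DEPENDENCIES

Let $\mathbf C$ again be arbitrary, and let $\mathbf F$ be a set of functional dependencies $X\to A$, imposed on supports. Define losslessness for $\mathbf C\cup\mathbf F$ as before. Call a finite set of tuples *legal* if it satisfies $\mathbf F$ and the join dependencies of $\mathbf C$. Applying (L1) to uniform distributions shows that losslessness forces every legal set to satisfy $\bowtie\mathbf R$.

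Assume conversely that every legal set satisfies $\bowtie\mathbf R$. Let $R_i^+$ consist of the attributes that $R_i$ functionally determines in all legal sets. Put $\mathbf R^+=(R_1^+,\dots,R_N^+)$ and $T=chase_{\mathbf C}(T_{\mathbf R^+})$. We claim that $T$ is legal.

Suppose that two rows of $T$ agree on $X$ and differ at $A$, where $X\to A$ is in $\mathbf F$. One of them holds some $b_{iA}$ and the other does not. By Section 3.2, they differ throughout the block $B$ of $U-R_i^+$ that contains $A$. So $B\cap X=\emptyset$.

In any legal set, take tuples $s,t$ that agree on $R_i$, and hence on $R_i^+$. By Lemma 1 for the uniform distribution, replacing $s[B]$ with $t[B]$ gives a tuple of the set. This tuple agrees with $s$ on $X$, so $s[A]=t[A]$. Thus $A\in R_i^+$, a contradiction.

It follows that $T$ satisfies $\bowtie\mathbf R$ and contains $w_d$. By Theorem 1, $\mathbf R^+$ is lossless for $\mathbf C$. Two members of $SAT(\mathbf C\cup\mathbf F)$ with equal marginals on $\mathbf R$ have the same support, on which $R_i$ determines $R_i^+$. They therefore have equal marginals on $\mathbf R^+$, and they coincide.

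**Corollary 1.** *A scheme $\mathbf R$ is lossless for a set of GJDs and functional dependencies if and only if the corresponding relational dependencies imply $\bowtie\mathbf R$. The chase of [16] decides this condition.*

### 4.4 FACTORIZATION AND UNIQUENESS

Distributions with zeros can satisfy the Markov properties of a cycle without factorizing over it [8, 18]. There, however, the constraints do not even imply the join dependency. In the next example they do, and factorization still fails. The construction uses cosets as attribute values, as in [5], together with the retractions familiar from right-angled Coxeter groups.

*Example 2.* Let $U=123456$,
$$\mathbf C=\{\langle1|2\rangle,\langle3|24\rangle,\langle5|16\rangle\},\qquad\mathbf R=\langle23|24|15|16\rangle.$$
The second rule, applied to $w_1,w_2$, gives a row that is nondistinguished only in column 2. The third, applied to $w_3,w_4$, gives one that is nondistinguished only in column 1. The first rule then gives $w_d$. We show that $\mathbf C\not\models\otimes\mathbf R$.

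Let $M_1,\dots,M_6$ be the orthogonal maps that send $(x,y,z)$, respectively, to
$$(x,-y,z),\quad(x,y,-z),\quad(-x,-y,z),\quad(y,x,-z),\quad(-x,y,-z),\quad(z,-y,x).$$
They generate a finite group $\Gamma$ that is transitive on the six signed coordinate vectors. For each $\langle I|I'\rangle\in\mathbf C$, the maps indexed by $I$ commute with those indexed by $I'$.

Form the product of copies of $\Gamma$ indexed by the subsets $J\subseteq U$. Let $\gamma_k$ have $J$-coordinate $M_k$ if $k\in J$, and the identity otherwise. Let $G_I$ be generated by the $\gamma_k$ with $k\in I$, and put $G=G_U$.

The homomorphism defined by $r_I(g)_J=g_{I\cap J}$ fixes $\gamma_k$ for $k\in I$ and sends the other generators to the identity. So it maps $G$ onto $G_I$ and fixes $G_I$ pointwise. Since $r_Ir_{I'}=r_{I\cap I'}$, we get $G_I\cap G_{I'}=G_{I\cap I'}$.

For $g\in G$, let $t_g$ be the tuple of cosets $t_g[k]=gG_{U-\{k\}}$. Then $t_g$ and $t_h$ agree outside $I$ exactly when $g^{-1}h\in G_I$. In particular, the tuples $t_g$ are distinct. With $e=(1,0,0)$ and $f=(1,1,1)$, define
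$$\Phi(t_g)=\exp(e\cdot g_Uf),$$
and let $\Phi$ vanish on all other tuples.

To see that $\Phi\in SAT(\mathbf C)$, take $\langle I|I'\rangle\in\mathbf C$. If $t_g$ and $t_h$ agree outside $I\cup I'$, commutativity gives $h=gcc'$ with $c\in G_I$ and $c'\in G_{I'}$. The tuple $t_{gc}$ agrees with $t_g$ outside $I$ and with $t_h$ outside $I'$. So the support satisfies the join dependency.

Furthermore, $f$ is the sum of a vector fixed by the maps indexed by $I$ and a vector fixed by those indexed by $I'$. For the first two constraints use $(0,0,1)+(1,1,0)$, and for the third use $(0,1,0)+(1,0,1)$. On the support, $\log\Phi$ is therefore a function of $t[U-I]$ plus a function of $t[U-I']$, as required.

Suppose that $\Phi$ satisfied $\otimes\mathbf R$. Then
$$e\cdot g_Uf=\sum_{I\in\{23,24,15,16\}}F_I(g),$$
where $F_I(gc)=F_I(g)$ for $c\in G_I$. Multiply by the vector $g_U^{-1}e$ and average over $G$. This vector is uniform on the six signed coordinate vectors, so the left side becomes $f/3$. The substitution $g\mapsto gc$ shows that the term for $I$ becomes a vector fixed by all $M_k$ with $k\in I$.

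The four fixed spaces are $0$, $\mathbb R(1,1,0)$, $0$ and $\mathbb R(1,0,1)$. They all lie in the plane $x=y+z$, and $f$ does not. This is a contradiction.

After normalization, $\Phi$ is thus recovered exactly by Theorem 2, but it does not factorize over $\mathbf R$. Nor is it the distribution of maximum entropy with these marginals, since the Lagrange condition on its support would give the decomposition of $\log\Phi$ just excluded. $\square$

For ordinary relations, a decomposition can be injective without the join being its inverse [20]. The last example shows that the same happens for GJDs, so (L1) cannot be omitted from the definition of losslessness.

*Example 3.* Let $U=123456$,
$$\mathbf C=\{\langle24|13\rangle,\langle2|15|36\rangle,\langle1|5\rangle,\langle2|6\rangle\},\qquad\mathbf R=\langle12|34|5|6\rangle.$$
Each column has one nondistinguished variable, so we may name a row by its nondistinguished columns. Closing the tableau under the first rule gives $12,34,23,14,5,6$.

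No two of these rows differ exactly on $15$ or exactly on $26$, so the last two rules add nothing. A new row from the second rule would be one of $1,234,3,124,25,26$. Only $1$ and $25$ agree with an existing row outside $15$, and neither agrees with an existing row outside $36$. Hence $w_d\notin T^*$.

Nevertheless (L2) holds. Let $\Phi,\Psi\in SAT(\mathbf C)$ have equal marginals on $\mathbf R$ and supports $S,S'$, and take $s\in S'$. The set $S$ contains a tuple $t$ that agrees with $s$ outside $12$, and a tuple that agrees with $s$ outside $34$. The first constraint yields $t'\in S$ that agrees with $s$ outside $23$ and has $t'[2]=t[2]$.

Let $s^\circ$ be $s$ with column 2 replaced by $t[2]$. Equality of the marginals, applied to $t$ and $t'$, shows that $s^\circ$ agrees with a tuple of $S'$ outside $15$ and with one outside $36$. The second constraint gives $s^\circ\in S'$.

Then $s^\circ$ agrees with a tuple of $S$ outside $5$, and with $t$ outside $1$, so $s^\circ\in S$. Finally, $s$ agrees with $s^\circ$ outside $2$, and with a tuple of $S$ outside $6$, so $s\in S$. By symmetry, $S=S'$.

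By the last two constraints, $\kappa_1^s$ and $\kappa_2^s$ can be computed from the marginals on $U-\{5\}$ and $U-\{6\}$. By the first constraint,
$$\Phi(s)=\Phi^{\downarrow3456}(s[3456])\,\kappa_1^s(s[1])\,\kappa_2^s(s[2])$$
for $s\in S$. Therefore $\Phi=\Psi$. $\square$

## 5 CONCLUSION

The chase decides losslessness of probabilistic decompositions for all hypergraphs, with zeros allowed. Whenever factorization constraints force the support to be the join of its projections, they also force the probabilities to be determined by the marginals. For a hypertree target this amounts to factorization, while for a cyclic target it can be strictly weaker. Under acyclic constraints, the three operators of the extended relational model suffice for the reconstruction.

Two questions are left open. We do not know whether a row distinguished only on a proper subset of the attributes guarantees that the marginal on that subset is determined. We have also not determined the best constant in Theorem 2.
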